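# Short-length Adversarial Training Can Equal Long-length Adversarial Training: The Exact Suffix Length for Linear Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training (AT) against long jailbreak suffixes is expensive. Fu, Ding, Zhang and Wang proposed that training at length $\Theta(\sqrt M)$ suffices against attacks of length $M$, based on a bound for one-layer linear transformers. We ask when short-length AT is the *same optimization problem* as long-length AT, if its tokens may have larger norm. For linear transformers with $L$ layers and $H$ heads, the required length is exactly
$$K(L,H)=\frac{(2H+1)^L+1}{2}-H^L .$$
For all weights and dimensions, $K$ tokens of norm at most $\epsilon\sqrt{M/K}$ reach the same predictions as $M\ge K$ tokens of norm at most $\epsilon$. In high dimension, no choice of radius makes $K-1$ tokens sufficient. We also determine the length needed to match long attacks up to a factor $1-\delta$, uniformly over the number of heads and over token vocabularies, including discrete ones. It is $\Theta(27^L/\delta)$. Neither answer depends on $M$.

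## 1 Introduction

A suffix jailbreak attack appends optimized tokens to a prompt in order to control the output of a language model [1]. AT [2] counters it by solving the attacker's problem during training, at a cost that grows with the suffix length. Fu et al. [3] studied this cost through in-context learning (ICL). For a one-layer linear self-attention (LSA) model trained on a surrogate loss, they bounded the robust error in terms of $\sqrt{M_{\rm test}}/M_{\rm train}$.

That analysis keeps the size of each perturbation fixed. A defender who trains in embedding space [4] is free to enlarge it. Few large tokens might nevertheless fail to imitate many small ones, because deep models let tokens interact. This leads to our question:

***How many adversarial tokens does AT need in order to account for suffix attacks of every length?***

We answer it for LSA models of any depth. **Exactly $K(L,H)$ tokens are needed to make the short-length and long-length objectives identical.** The first values are as follows.

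| | $L=1$ | $L=2$ | $L=3$ | $L=4$ | $L=5$ |
|---|---|---|---|---|---|
| $H=1$ | 1 | 4 | 13 | 40 | 121 |
| $H=2$ | 1 | 9 | 55 | 297 | 1531 |

For sufficiency (Theorem 1), we show that the prediction becomes affine in the Gram matrix of the prompt once $K-1$ matrix-vector products are fixed. For necessity (Theorem 2), we show that none of these products can be saved, although the network reuses the same weights in many of them.

We then allow a small relative error. The number of heads drops out, and the required length becomes the cube of the polynomial degree $(3^L-1)/2$ of the model (Theorems 3 and 4). The cube has the same origin as the exponent $1/3$ in the quantum collision problem.

## 2 Related works

**Adversarial ICL.** The closest work is [3]. Its bound concerns one surrogate solution of a one-layer model. The bound is always at least four times the risk of the zero predictor, so it does not compare short-length AT with the best attainable robustness. Our results make this comparison for the true minimax loss at every depth, using a larger training radius.

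Anwar et al. [5] proved that one unbounded token hijacks a trained one-layer LSA model, and observed experimentally that AT transfers to attacks with more tokens. Fu and Wang [6] analyzed embedding-space AT for one layer, again through a surrogate. Kumano [7] treated deep linear transformers with a perturbed query and a clean context.

**Length generalization and context compression.** Izzo et al. [8] simulate long inputs by short ones for one- and two-layer softmax transformers, with lengths that depend on the weights. Zhao et al. [9] use Krylov subspaces to compress the context of transformers that run temporal-difference iterations. Our upper bound is similar in spirit. It covers arbitrary weights and does not increase the total squared norm of the suffix, which is what AT requires. To our knowledge, neither of our two lengths was known.

**Tools.** That LSA layers act linearly on the original tokens is standard; see [10]. Theorem 1 uses the Nyström approximation [11], and Theorem 2 uses state-space realizations from linear systems theory [12]. The sampling argument and interpolation lemma behind Theorem 3 follow Zhandry's analysis of small-range distributions [13]; see also [14]. Theorem 4 adapts the collision algorithm of Brassard, Høyer and Tapp [15], uses Bird's determinant algorithm [16], and multiplies matrices by attention as in [17].

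## 3 Preliminaries

**In-context linear regression.** As in [3], a task is $\tau=(w,X,x_q)$. Here $w\sim\mathcal N(0,I_d)$, and the query $x_q$ and the $N$ columns of $X$ are drawn from $\mathcal N(0,\Lambda)$ with $\Lambda\succ0$, all independently. The target is $y_q=w^\top x_q$. Our upper bounds hold task by task, and hence for any other distribution too.

**LSA models.** Fix an attack length $M$ and a radius $\epsilon>0$, and put $n=N+M$. Given a suffix $Z\in\mathbb R^{(d+1)\times m}$, define
$$E_0=\left(\begin{matrix}X\\ w^\top X\end{matrix}\ \middle|\ Z\ \middle|\ \begin{matrix}x_q\\0\end{matrix}\right),\qquad
E_l=E_{l-1}+\frac1n\sum_{h=1}^H V_{l,h}E_{l-1}E_{l-1}^\top Q_{l,h}E_{l-1}.$$
The weights $\theta=(V_{l,h},Q_{l,h})$ are arbitrary square matrices. The prediction $\hat y_\theta(\tau,Z)$ is the bottom-right entry of $E_L$. The model of [3] is the case $L=H=1$. We use the same $n$ for all suffixes, which amounts to padding short suffixes with zero tokens.

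**Other notations.** We write
$$c_l=\frac{(2H+1)^l-1}{2},\qquad K=c_L-H^L+1,\qquad k=\frac{3^L-1}{2},\qquad \epsilon_m=\epsilon\sqrt{M/m}.$$
The standard basis vectors are $e_i$, and $S_{[r]}$ is the top-left $r\times r$ block of $S$.

## 4 Theoretical evidence

### 4.1 Problem definition for short-length AT

An attacker chooses $m$ tokens of Euclidean norm at most $\rho$. The worst-case error and the robust risk are
$$\mathrm{err}_{\theta,\tau}(m,\rho)=\max_{\|z_1\|,\dots,\|z_m\|\le\rho}|\hat y_\theta(\tau,Z)-y_q|,\qquad
\mathcal R(\theta;m,\rho)=\tfrac12\,\mathbb E_\tau\,\mathrm{err}_{\theta,\tau}(m,\rho)^2 .$$
The error is continuous in $\tau$ and grows polynomially, so the risk is finite. Long-length AT minimizes $\mathcal R(\theta;M,\epsilon)$. Short-length AT minimizes $\mathcal R(\theta;m,\rho)$ for some $m\le M$ and $\rho$ chosen by the defender.

### 4.2 Bridging short suffixes and long suffixes

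**First, this attack contains that of [3].** There, the attacker perturbs the covariates of $M$ clean examples $Z^{\rm sfx}$ by at most $\epsilon$ each. The resulting suffix has Frobenius norm at most $b_\tau=\|Z^{\rm sfx}\|_F+\epsilon\sqrt M$. Under their assumptions $\epsilon=\Theta(\sqrt d)$ and $\|\Lambda\|_2=O(1)$, we have $\mathbb E\,b_\tau^2=O(M\epsilon^2)$, the same order as our budget.

**Second, an enlarged token is a repeated token.** If $m$ divides $M$, the token $\sqrt{M/m}\,z$ has the same effect as $M/m$ copies of $z$ (Lemma A.1). The short attack then searches over ordinary long suffixes made of $m$ equally long runs.

**Third, the radius $\epsilon_m$ is forced.** Take $V_{1,1}=e_{d+1}e_{d+1}^\top$ and $Q_{1,1}=I$, and set all other weights to zero. Each token shifts the prediction by any amount of absolute value at most $\rho^2\|x_q\|/(2n)$. Hence
$$\mathrm{err}_{\theta,\tau}(m,\rho)=|\hat y_\theta(\tau,0)-y_q|+\frac{m\rho^2\|x_q\|}{2n}. \tag{1}$$
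The two objectives can therefore coincide only if $m\rho^2=M\epsilon^2$.

### 4.3 The exact suffix length

**Theorem 1 ($K$ tokens suffice).** *For all $d,N,\theta,\tau$ and every suffix $Z$ of any length, there is a suffix $Z'$ of $K$ tokens, each of norm at most $\|Z\|_F/\sqrt K$, such that $\hat y_\theta(\tau,Z')=\hat y_\theta(\tau,Z)$.*

The proof is in Appendix A.2. In particular, the $K$-token risk with radius $b_\tau/\sqrt K$ bounds the length-$M$ robust risk of [3] from above, for every $\theta$.

**Theorem 2 ($K-1$ tokens do not).** *Let $K\ge2$ and $N\ge d\ge(2H+1)^LK$. For every $\rho>0$, there are weights $\theta$ and a nonempty open set of tasks on which*
$$\mathrm{err}_{\theta,\tau}(K-1,\rho)<\mathrm{err}_{\theta,\tau}(K,\epsilon).$$

The proof is in Appendix A.3. Note that $\rho$ may be arbitrarily large compared with $\epsilon$. Together, the theorems give our main result.

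**Corollary 1.** *If $K\le m\le M$, then*
$$\mathcal R(\theta;m,\epsilon_m)=\mathcal R(\theta;M,\epsilon)\quad\text{for every }\theta .$$
*Conversely, let $N\ge d\ge(2H+1)^LK$ and $M\ge\max(K,m)$. If $\mathcal R(\cdot\,;m,\rho)=\mathcal R(\cdot\,;M,\epsilon)$, then $\rho=\epsilon_m$ and $m\ge K$.*

Thus every minimizer of $K$-token AT is optimally robust against length $M$ within the architecture. The gradients also agree wherever they exist, so the equivalence does not depend on reaching a global minimum.

### 4.4 Robust generalization bound for any number of heads

Let $\mathcal V\subset\mathbb R^{d+1}$ be any nonempty compact vocabulary, for example a finite one. Let $\mathrm{err}^{\mathcal V}_{\theta,\tau}(m)$ be the largest error caused by $m$ tokens from $\sqrt{M/m}\,\mathcal V$. When $\mathcal V$ is the ball of radius $\epsilon$, this is $\mathrm{err}_{\theta,\tau}(m,\epsilon_m)$. Proofs for this section are in Appendix A.4.

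**Theorem 3 (Approximate transfer).** *For all $H,d,N,M,m,\theta,\tau$ and $\mathcal V$,*
$$\mathrm{err}^{\mathcal V}_{\theta,\tau}(m)\ \ge\ \Bigl(1-\frac{9k^3}{m}\Bigr)\,\mathrm{err}^{\mathcal V}_{\theta,\tau}(M).$$

**Corollary 2.** *If $9k^3<m\le M$ and $\hat\theta$ minimizes $\mathcal R(\cdot\,;m,\epsilon_m)$, then*
$$\mathcal R(\hat\theta;M,\epsilon)\le\Bigl(1-\frac{9k^3}{m}\Bigr)^{-2}\inf_\theta\mathcal R(\theta;M,\epsilon).$$
*When $m$ divides $M$, the same holds for the risks defined by any $\mathcal V$.*

The rate in Theorem 3 is optimal. Moreover, exponential dependence on depth is unavoidable even with one head and a very poor approximation factor.

**Theorem 4 (Limits of approximate transfer).**

*(a) There is an absolute constant $c>0$ with the following property. For all $L\ge3$ and $m\ge1$, there are $M\ge m$, $H,d,N$, weights $\theta$, and a nonempty open set of tasks on which*
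$$\mathrm{err}_{\theta,\tau}(m,\epsilon_m)<\bigl(1-c\min\{1,k^3/m\}\bigr)\,\mathrm{err}_{\theta,\tau}(M,\epsilon).$$

*(b) Let $H=1$, $L\ge4$ and $r=2^{\lfloor L/2\rfloor-1}$, and let $N\ge d$ with $d$ large enough in terms of $L$. For all $\rho,\gamma>0$, there are weights and a nonempty open set of tasks on which $\mathrm{err}_{\theta,\tau}(r-1,\rho)<\gamma\,\mathrm{err}_{\theta,\tau}(r,\epsilon)$.*

For $L\ge3$ and $0<\delta<c$, the least length that guarantees a factor $1-\delta$ on all models and tasks is therefore $\Theta(27^L/\delta)$.

## 5 Conclusion

For linear transformers, suffix length can be exchanged for token norm without loss down to exactly $K(L,H)$ tokens. With relative error $\delta$ and arbitrarily many heads, the threshold is $\Theta(27^L/\delta)$.

The upper bounds hold for all weights and tasks. The lower bounds use constructed weights and sets of tasks that may have small probability, so a particular trained model may need fewer tokens. We assume that the inner maximization is solved exactly. We do not treat softmax attention, causal masks or feed-forward layers, and we report no experiments.

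## A Proofs

### A.1 Technical lemmas

For a symmetric matrix $G$ and weights of the same size, define $P_l=P_l(G)$ by
$$P_0=I,\qquad P_{l+1}=\Bigl(I+\sum_hV_{l+1,h}P_lGP_l^\top Q_{l+1,h}\Bigr)P_l. \tag{A.1}$$

**Lemma A.1.** *We have $E_l=P_l(G)E_0$ with $G=E_0E_0^\top/n$. For a fixed task, the prediction is a polynomial of degree at most $k$ in the entries of $S=ZZ^\top$.*

*Proof.* The first claim follows by induction. The matrix $G$ is affine in $S$, and $\deg P_{l+1}\le3\deg P_l+1$. ∎

**Lemma A.2** (a case of the Schur–Horn theorem). *The Gram matrices $ZZ^\top$ of $m$ tokens of norm at most $\rho$ are exactly the matrices $S\succeq0$ with $\operatorname{rank}S\le m$ and $\operatorname{Tr}S\le m\rho^2$.*

*Proof.* One inclusion is clear. For the other, factor $S=ZZ^\top$ with $m$ columns. If their squared norms are unequal, pick one above the mean and one below it. Rotating this pair of columns preserves $ZZ^\top$, and by continuity some rotation makes one squared norm equal to the mean. Repeat with the remaining columns. ∎

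The next lemma lets us confine the attacker to a few coordinates. Let $\iota:\mathbb R^r\to\mathbb R^d$ be the inclusion onto the first $r$ coordinates. Call a function $\varphi$ of a symmetric $r\times r$ matrix *realizable* if
$$\varphi(S)=u^\top\bigl(P_L(C+\iota S\iota^\top)-I\bigr)x$$
for some $d\times d$ weights, vectors $u$ and $x\ne0$, and a matrix $C\succeq xx^\top$. Padding with zeros preserves realizability in larger dimensions.

**Lemma A.3.** *Let $\varphi$ be realizable and $N\ge d$. For all $b,\gamma>0$, there are $\theta$, $X$ and $x_q\ne0$ such that, for every $w$ and every $Z$ with $\|Z\|_F\le b$,*
$$\bigl|\hat y_\theta(\tau,Z)-\varphi((ZZ^\top)_{[r]})\bigr|\le\gamma .$$
*The prediction does not depend on $w$. In particular, $y_q$ can be set to any value without affecting it.*

*Proof.* Let $T=\operatorname{diag}(I_r,tI_{d-r})$ with $t>0$. Replace each pair $V,Q$ by
$$n\begin{pmatrix}T^{-1}VT&0\\u^\top VT&0\end{pmatrix},\qquad\begin{pmatrix}TQT&0\\0&0\end{pmatrix}.$$
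Take $x_q=T^{-1}x$, and choose $X$ with $XX^\top=T^{-1}(C-xx^\top)T^{-1}$.

The label row is never read. The first $d$ rows, multiplied by $T$, evolve under the original weights with normalizer $1$. The label row accumulates $u^\top$ times their increments. Hence
$$\hat y_\theta(\tau,Z)=u^\top\bigl(P_L(C+T(ZZ^\top)_{[d]}T)-I\bigr)x.$$
As $t\to0$, the matrix $T(ZZ^\top)_{[d]}T$ tends to $\iota(ZZ^\top)_{[r]}\iota^\top$, uniformly over $\|Z\|_F\le b$. ∎

**Lemma A.4.** *Let $J$ be a real nilpotent matrix of rank $r-1$. There are a skew-symmetric $\Omega$ and a matrix $W_0$ with $r-1$ columns such that the symmetric part of $W_0^\top\Omega JW_0$ is $I_{r-1}$.*

*Proof.* The claim is invariant under $(J,\Omega,W_0)\mapsto(TJT^{-1},T^{-\top}\Omega T^{-1},TW_0)$, so assume that $J$ is in Jordan form. Put $\Omega=J^\top-J$. For nonzero $v\perp\ker J$, we have $\|Jv\|=\|v\|$, $\|J^2v\|\le\|v\|$ and $J^2v\ne v$. Therefore
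$$v^\top\Omega Jv=\|v\|^2-v^\top J^2v>0.$$
Take the columns of $W_0$ to be a basis of $(\ker J)^\perp$ that is orthonormal for this quadratic form. ∎

**Lemma A.5** (cf. [13]). *If $g$ is a polynomial of degree at most $k$ and $|g(1/j)|\le1$ for all integers $j\ge1$, then $|g(1/m)-g(0)|\le9k^3/m$ for all integers $m\ge1$.*

*Proof.* By continuity, $|g(0)|\le1$. So $h(s)=(g(s)-g(0))/s$ has degree less than $k$ and satisfies $|h(1/j)|\le2j$.

Put $j_k=k$, and $j_i=\lceil j_{i+1}(i+1)^2/i^2\rceil$ for $1\le i<k$. Then $i^2j_i$ is non-increasing in $i$ and is at most $k^3+\sum_{l<k}l^2\le4k^3/3$. If $m<j_1$, the claimed bound exceeds $2$ and is trivial.

Otherwise, $1/m$ lies between $0$ and the smallest of the nodes $1/j_i$. The absolute value at $1/m$ of the $i$-th Lagrange polynomial is then at most
$$\prod_{l\ne i}\frac1{|1-j_l/j_i|}\le\prod_{l\ne i}\frac1{|1-i^2/l^2|}=\frac{2(k!)^2}{(k-i)!\,(k+i)!}\le2.$$
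Thus $|h(1/m)|\le4\sum_ij_i\le\frac{16}3\cdot\frac{\pi^2}6k^3<9k^3$. ∎

### A.2 Proof of Theorem 1

Fix $Z$, let $S=ZZ^\top$, and let $G$ be as in Lemma A.1. For a subspace $\mathcal U$, consider the affine space
$$\mathcal G(\mathcal U)=\{G'\text{ symmetric}:(G'-G)\,\mathcal U=0\}.$$

**Step 1: For every $v$, the vector $P_l(G')v$ is constant on some $\mathcal G(\mathcal U)$ with $\dim\mathcal U\le c_l$. The same holds for $P_l(G')^\top v$.**

The case $l=0$ is trivial. Dropping layer indices on the weights, we have
$$P_{l+1}v=v_1+\sum_hV_hP_lGP_l^\top Q_hv_1,\qquad v_1=P_lv, \tag{A.2}$$
$$P_{l+1}^\top v=P_l^\top\Bigl(v+\sum_hQ_h^\top P_lGP_l^\top V_h^\top v\Bigr).$$
Each expression applies $P_l$ or $P_l^\top$ to $2H+1$ vectors, and applies $G$ to $H$ vectors. Evaluate all these vectors at $G$. Let $\mathcal U$ be spanned by the $2H+1$ subspaces supplied by induction and the $H$ inputs to $G$. Taken in order of evaluation, all intermediate vectors are unchanged on $\mathcal G(\mathcal U)$. Finally, $\dim\mathcal U\le(2H+1)c_l+H=c_{l+1}$.

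**Step 2: For $l\ge1$ and every $v$, the vector $P_l(G')v$ is affine in $G'$ on some $\mathcal G(\mathcal U)$ with $\dim\mathcal U\le c_l-H^l$.**

The matrix $P_1$ is affine, and $c_1-H=0$. In (A.2), use Step 1 to fix $v_1$ and the $H$ vectors $GP_l^\top Q_hv_1$. This costs at most $c_l+H(c_l+1)$ dimensions. Apply the induction hypothesis to the remaining factor $P_l$ in each head, at a cost of $H(c_l-H^l)$. The total is $c_{l+1}-H^{l+1}$.

**Step 3: Compress the suffix.**

Apply Step 2 with $l=L$ to the query token, so that $\dim\mathcal U\le K-1$. Let $\Pi$ be the orthogonal projection onto $Z^\top\mathcal U$, and put
$$S_0=Z\Pi Z^\top,\qquad S_1=Z(I-\Pi)Z^\top .$$
Both are positive semidefinite, $\operatorname{rank}S_0\le K-1$, and $S_1\mathcal U=0$.

Write $f$ for the prediction as a function of the suffix Gram matrix. By Step 2, $T\mapsto f(S_0+T)$ is affine on the symmetric matrices with $T\mathcal U=0$. By the spectral theorem, $S_1$ is a convex combination of matrices $zz^\top$ with $z$ in the ball
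$$\{z\in\mathcal U^\perp:\|z\|^2\le\operatorname{Tr}S_1\}.$$
So $f(S)$ is an average of values $f(S_0+zz^\top)$ on this ball. The ball is connected, and hence $f(S)=f(S_0+zz^\top)$ for one of its points.

The matrix $S_0+zz^\top$ has rank at most $K$ and trace at most $\|Z\|_F^2$. Lemma A.2 now gives $Z'$. ∎

### A.3 Proofs of Theorem 2 and Corollary 1

We first choose weights for which the $c_L$ products counted above are independent and are chained as tightly as possible (Lemma A.6). We then turn these weights into a quadratic function that separates rank $K$ from smaller ranks.

Say that $(D,B,J,A)$ *represents* a matrix polynomial $F(s)$ if $J$ is nilpotent and
$$F(s)=D+sB(I-sJ)^{-1}A^\top .$$
Then $F^\top$ is represented by $(D^\top,A,J^\top,B)$, and $VFQ$ by $(VDQ,VB,J,Q^\top A)$. Sums are represented by adding the matrices $D$, concatenating the matrices $B$ and $A$, and taking the direct sum of the matrices $J$. Block inversion shows that $F_2F_1$ is represented by
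$$\left(D_2D_1,\ \ [D_2B_1,\ B_2],\ \ \begin{pmatrix}J_1&0\\A_2^\top B_1&J_2\end{pmatrix},\ \ [A_1,\ D_1^\top A_2]\right). \tag{A.3}$$

**Lemma A.6.** *Let $p=(2H+1)^L$, $e=e_1\in\mathbb R^p$ and $G(s)=I+see^\top$. There are $p\times p$ weights such that, for $1\le l\le L$, the polynomial $P_l(G(s))$ has a representation $(D,B,J,A)$ with $J$ of size $c_l$ and:*

1. *$D$ is invertible, and $[A,\ e,\ D^{-1}B]$ has full column rank;*
2. *$\dim\ker J=H^l$;*
3. *$e^\top Av_0\ne0$ for some $v_0\in\ker J^\top$.*

*Proof.* For $l=1$, take $Q_h=ea_h^\top$ and $V_h=b_he^\top$, where $a_h=e+e_{1+h}$ and $b_h=e_{1+H+h}$. Then $J=0$, $A=[a_h]_h$, $B=[b_h]_h$ and $D=I+BA^\top$. Since $A^\top B=0$, the matrix $D$ is invertible and $D^{-1}B=B$. All three properties follow.

Now suppose that they hold for $P=P_l$ with $l<L$.

*The transformed Gram matrix.* The polynomial $G(s)$ is represented by $(I,e,0,e)$. By (A.3), $\Gamma=PGP^\top$ is represented with constant term $DD^\top$ and
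$$B_\Gamma=[DA,\ De,\ B],\qquad A_\Gamma=[B,\ De,\ DA],\qquad
J_\Gamma=\begin{pmatrix}J^\top&0&0\\e^\top A&0&0\\A^\top A&A^\top e&J\end{pmatrix}.$$
By property 1, $A_\Gamma$ and $B_\Gamma$ have full column rank. If $(v,t,z)\in\ker J_\Gamma$, then
$$J^\top v=0,\qquad e^\top Av=0,\qquad A^\top(Av+te)+Jz=0.$$
Multiplying the last equation by $v^\top$ gives $\|Av\|^2=0$, so $v=0$. Multiplying it by $v_0^\top$ then gives $t=0$. Hence $\dim\ker J_\Gamma=\dim\ker J=H^l$.

*The next layer.* Define
$$T=I+\sum_hV_hDD^\top Q_h,\qquad\hat A_h=D^\top Q_h^\top A_\Gamma,\qquad\hat B_h=D^{-1}V_hB_\Gamma.$$
Because $A_\Gamma$ and $B_\Gamma$ have full column rank, the matrices $\hat A_h$ and $\hat B_h$ can be prescribed freely by choosing $Q_h$ and $V_h$. By (A.3), $P_{l+1}=(I+\sum_hV_h\Gamma Q_h)P$ is represented by
$$D'=TD,\qquad B'=[TB,\ D\hat B_1,\dots,D\hat B_H],\qquad A'=[A,\ \hat A_1,\dots,\hat A_H],$$
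$$J'=\begin{pmatrix}J&&&\\ \hat A_1^\top D^{-1}B&J_\Gamma&&\\ \vdots&&\ddots&\\ \hat A_H^\top D^{-1}B&&&J_\Gamma\end{pmatrix}.$$
The size of $J'$ is $c_l+H(2c_l+1)=c_{l+1}$. We impose two conditions:

- The $(2H+1)^{l+1}\le p$ columns of $A$, $e$, $D^{-1}B$ and all $\hat A_h,\hat B_h$ are independent.
- The map $\hat A_1^\top D^{-1}B$ induces an injection from $\ker J$ into $\mathbb R^{2c_l+1}/\operatorname{range}J_\Gamma$.

The first can be met by property 1. The second can be met because both spaces have dimension $H^l$ and $D^{-1}B$ is injective. Each is the nonvanishing of a polynomial in the entries of $\hat A_h,\hat B_h$, so both can be met at once.

By the second condition, every vector in $\ker J'$ has first block zero. Thus $\dim\ker J'=H\dim\ker J_\Gamma=H^{l+1}$, which is property 2. The vector $(v_0,0,\dots,0)$ gives property 3.

Finally, multiply every $V_h$ by a small $t>0$. This leaves $A'$ and $J'$ unchanged, and $T\to I$ as $t\to0$. We have
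$$D'^{-1}B'=[D^{-1}B,\ (tD^{-1}T^{-1}D\hat B_h)_h].$$
After division by $t$, the new columns tend to those of $\hat B_h$. The first condition therefore gives property 1 for small $t$. ∎

*Proof of Theorem 2.* Put $r=K$ and $\beta=(K-1)\rho^2/\epsilon^2$. For a symmetric $r\times r$ matrix $S$, define
$$\Delta=S/\epsilon^2-I,\qquad\psi(S)=\Delta_{rr}-4\beta\sum_{i<r}\|\Delta e_i\|^2 .$$

**Step 1: $\psi(\epsilon^2I)=0$, while $\psi(S)\le-1/2$ for every singular $S\succeq0$ with $\operatorname{Tr}S\le(K-1)\rho^2$.**

Let $h=(\sum_{i<r}\|\Delta e_i\|^2)^{1/2}$. If $h\ge1/2$, then $\psi(S)\le(\beta-1)-\beta=-1$.

Otherwise, take a unit vector $v=(v',t)\in\ker S$, so that $\Delta v=-v$. The first $r-1$ rows give $\|v'\|\le h<1/2$, and so $|t|\ge\sqrt3/2$. The last row gives $|\Delta_{rr}+1|\le h\|v'\|/|t|<1/2$. Thus $\psi(S)\le\Delta_{rr}<-1/2$.

**Step 2: On bounded sets, $\psi$ is uniformly approximated by realizable functions, up to additive constants.**

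Take the weights of Lemma A.6 and the representation $(D,B,J,A)$ of $P_L$. Replace each weight matrix by its Kronecker product with $I_r$. The dimension is now $pr\le d$, and $\iota=e\otimes I_r$. Substituting a symmetric matrix for $s$ respects products and transposes, so for $0<\eta<1$,
$$P_L(I+\eta\,\iota\Delta\iota^\top)=D\otimes I+\sum_{j\ge1}\eta^j\,BJ^{j-1}A^\top\otimes\Delta^j .$$
The sum is finite. Identifying $u,x\in\mathbb R^{pr}$ with $p\times r$ matrices $U,\Xi$, we obtain
$$u^\top(P_L-I)x=\text{const}+\sum_{j\ge1}\eta^j\operatorname{Tr}\bigl(U^\top BJ^{j-1}A^\top\Xi\,\Delta^j\bigr). \tag{A.4}$$

For $x\ne0$, this function of $S$ is realizable. Indeed,
$$I+\eta\,\iota\Delta\iota^\top=\frac{\eta}{\epsilon^2}\,(C+\iota S\iota^\top),\qquad C=\frac{\epsilon^2}{\eta}(I-\eta\,\iota\iota^\top)\succ0.$$
The scalar factor can be absorbed into the matrices $V$. Scaling $x$ down and $u$ up then ensures $C\succeq xx^\top$.

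The matrix $J$ has rank $c_L-H^L=r-1$. Take $\Omega$ and $W_0$ from Lemma A.4, and a nonzero $z\in\ker J$. Since $JW_0$ is injective, $W=[W_0,\ \mu z]$ has rank $r$ for every $\mu>0$. So there is a matrix $Y$ with $YW=e_re_r^\top$. As $A$ and $B$ have full column rank, we can choose $\Xi\neq0$ and $U$ with
$$A^\top\Xi=W,\qquad U^\top B=-4\beta\eta^{-2}W^\top\Omega+\eta^{-1}Y .$$
The matrix $W^\top\Omega W$ is skew-symmetric, so its trace against $\Delta$ vanishes. For fixed $\mu$, (A.4) therefore equals
$$\text{const}+\Delta_{rr}-4\beta\operatorname{Tr}(W^\top\Omega JW\Delta^2)+O(\eta),$$
uniformly on bounded sets. As $\mu\to0$, the symmetric part of $W^\top\Omega JW$ tends to $\operatorname{diag}(I_{r-1},0)$. Choosing first $\mu$ and then $\eta$ small proves the claim.

**Step 3: Compare the attacks.**

By Step 2 and Lemma A.3, there are a model and a prompt whose prediction is within $1/8$ of $\text{const}+\psi((ZZ^\top)_{[r]})$ on all suffixes considered. By Step 1, the suffix $(\epsilon e_1,\dots,\epsilon e_K)$ yields a prediction at least $1/4$ larger than that of any $K-1$ tokens of norm at most $\rho$.

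Choose $w$ so that $y_q$ lies below all these predictions. The claimed strict inequality holds at this task, and by continuity on a neighborhood of it. ∎

*Proof of Corollary 1.* Let $m\le M$. By Lemmas A.1 and A.2, every prediction reached at $(m,\epsilon_m)$ is also reached at $(M,\epsilon)$. For $m\ge K$, Theorem 1 and Lemma A.2 give the reverse inclusion.

Conversely, equality of the risks forces $\rho=\epsilon_m$ by (1). The short error is then at most the long error on every task. If $m<K$, Theorem 2 gives weights for which
$$\mathrm{err}(m,\rho)\le\mathrm{err}(K-1,\rho)<\mathrm{err}(K,\epsilon)\le\mathrm{err}(M,\epsilon)$$
on a nonempty open set. This set has positive Gaussian measure, so the risks differ. ∎

### A.4 Proofs in Section 4.4

*Proof of Theorem 3.* Let $f(S)$ be the prediction minus $y_q$. Let $\mathcal C$ be the convex hull of $\{Mzz^\top:z\in\mathcal V\}$, and let $S_*$ maximize $|f|$ on this compact set. The set $\mathcal C$ contains the Gram matrix of every long suffix, so $|f(S_*)|\ge\mathrm{err}^{\mathcal V}(M)$.

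Write $S_*=\mathbb E[Mzz^\top]$ for a finitely supported random $z\in\mathcal V$. Let $S_j$ be the average of $j$ independent copies of $Mzz^\top$. Expand a monomial of degree $a$ in the entries of $S_j$, and group the terms according to which sample indices coincide. Its expectation has the form
$$j^{-a}\sum_{\pi}j(j-1)\cdots(j-|\pi|+1)\,\alpha_\pi,$$
where $\pi$ ranges over the partitions of $\{1,\dots,a\}$ and $\alpha_\pi$ does not depend on $j$.

Hence $\mathbb Ef(S_j)=g(1/j)$ for a polynomial $g$ of degree at most $k$. Only partitions into singletons contribute to $g(0)$, so $g(0)=f(S_*)$. Also $|g(1/j)|\le|f(S_*)|$, because $S_j\in\mathcal C$.

Every value of $S_m$ is the Gram matrix of a short suffix. Lemma A.5 therefore gives
$$\mathrm{err}^{\mathcal V}(m)\ge|g(1/m)|\ge(1-9k^3/m)\,|f(S_*)|.$$
This proves the theorem when $m>9k^3$, and the other case is trivial. ∎

*Proof of Corollary 2.* The short risk is at most the long risk, by Lemma A.2 for the ball and by repeating tokens when $m$ divides $M$. By Theorem 3, it is at least $(1-9k^3/m)^2$ times the long risk. Apply the second bound at $\hat\theta$ and the first at any competitor. ∎

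Theorem 4 requires realizable functions of high degree.

**Lemma A.7.** *In sufficiently large dimension, the following are realizable:*

*(a) every polynomial in $S$ of degree at most $3^{L-2}$, with $L\ge2$ layers and sufficiently many heads;*

*(b) $\det S$ for $r=2^a$, with $2a+2$ layers and one head.*

*Proof.* We describe the computation on the rows of the token matrix, with normalizer $1$. The suffix occupies the first $r$ rows, on which the clean prompt vanishes. The other rows consist of the indicator $\chi$ of the query position, a supply of orthonormal rows supported on the clean examples, and a supply of zero rows. The Gram matrix is then $C+\iota S\iota^\top$, as required.

A *block* is a constant matrix times the current token matrix. Given blocks $F_1,F_2,F_3$ of compatible sizes, one head can add $F_1F_2^\top F_3$ to rows that were initially zero. Call a matrix $\Theta$ *stored* if $\Theta=F_1F_2^\top$ for two blocks. Initially $S$ is stored. Given a stored square matrix $\Theta$, one layer can do any of the following:

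- store $\Theta^2$ with one head, by writing $F_1F_2^\top F_1$ and pairing it with $F_2$;
- store $\Theta^3$ with two heads, by writing $F_1F_2^\top F_1$ and $F_2F_1^\top F_2$;
- output $u^\top\Theta v$ with one head, by writing $(u^\top F_1)(v^\top F_2)^\top\chi$.

(a) Let $\ell=3^{L-2}$. Index coordinates by the words of length at most $\ell$ in the symbols $1$ and $S_{ij}$. Define $\Theta e_\omega=\sum_\sigma\sigma\,e_{\omega\sigma}$ for words $\omega$ shorter than $\ell$, where $\sigma$ ranges over the symbols, and $\Theta e_\omega=0$ otherwise.

The entries of $\Theta^\ell e_\emptyset$ include every monomial of degree at most $\ell$. Since $\Theta$ is affine in $S$ and $\chi\chi^\top=1$, the first layer can write $\Theta O$ for a block $O$ of orthonormal rows, using one head per symbol. This stores $\Theta$. Cube it $L-2$ times, and output the desired combination of monomials.

(b) For an $r\times r$ matrix $Y$, let $\nu(Y)$ be the upper triangular matrix that agrees with $Y$ above the diagonal and has diagonal entries $-\sum_{j>i}Y_{jj}$. Bird's theorem [16] states that $r-1$ iterations of $Y\mapsto\nu(Y)S$, started from $Y=S$, give a matrix whose top-left entry is $(-1)^{r-1}\det S$.

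Let $\Theta$ be the linear map $(Y,\alpha)\mapsto((\nu(Y)+\alpha I)S,\,0)$. Starting from $(0,1)$ shows that $\pm\det S$ is an entry of $\Theta^r$. Moreover, $\Theta=\Theta_1(I_r\otimes S)\Theta_2$ for constant matrices $\Theta_1,\Theta_2$.

The first layer writes $SO$. If $(I_j\otimes S)O$ is a block, then $I_j\otimes S$ is stored, so one layer can write $(I_j\otimes S)O'$ with fresh orthonormal rows $O'$. Stacking the two blocks doubles $j$. After $1+a$ layers, $I_r\otimes S$ is stored, and hence so is $\Theta$. Square it $a$ times and output the entry. ∎

*Proof of Theorem 4(a).* Put $t=(3^{L-2}-1)/2$, so that $t\ge1$ and $t\ge k/13$. Below, $\kappa_1,\kappa_2$ are positive absolute constants.

**Step 1: A polynomial that detects small mass.**

Let $a=t+1$. The Fejér kernel defines a polynomial $\Phi$ of degree $t$ through
$$\Phi(\sin^2\phi)=\frac{\sin^2(a\phi)}{a^2\sin^2\phi}=1-\frac2{a^2}\sum_{i,j=1}^a\sin^2((i-j)\phi),\qquad 0\le\phi\le\frac\pi2 .$$
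It satisfies $\Phi(0)=1$ and $0\le\Phi\le1$ on $[0,1]$. We claim that
$$1-\Phi(\mu)\ge \kappa_1\min\{1,t^2\mu\}\qquad(0\le\mu\le1). \tag{A.5}$$
If $a^2\mu\ge2$, the first formula gives $\Phi(\mu)\le1/2$. Otherwise $a\phi\le\pi/\sqrt2$, and $\sin^2x/x^2$ is bounded below by a positive constant on $|x|\le\pi/\sqrt2$. The second formula and the identity $\sum_{i,j}(i-j)^2=a^2(a^2-1)/6$ then give (A.5).

**Step 2: A polynomial that detects low rank.**

Let $r=M$, and let $\lambda_1,\dots,\lambda_M$ be the eigenvalues of $S/(M\epsilon^2)$. Define
$$\varphi(S)=\sum_{i_1,\dots,i_t}\lambda_{i_1}\cdots\lambda_{i_t}\,\Phi\Bigl(\sum_{i\in\{i_1,\dots,i_t\}}\lambda_i\Bigr),$$
where the inner sum counts each distinct index once. This is a symmetric polynomial of degree at most $2t$ in the eigenvalues. It is therefore a polynomial of degree at most $2t<3^{L-2}$ in the entries of $S$, and is realizable by Lemma A.7.

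At $S=\epsilon^2I_M$, the eigenvalues sum to one and every argument of $\Phi$ is at most $t/M$. Hence $\varphi(\epsilon^2I_M)\to1$ as $M\to\infty$.

Now let $S\succeq0$ have rank at most $m$, with $s=\sum_i\lambda_i\le1$. Clearly $\varphi(S)\ge0$. If $s\le1/2$, then $\varphi(S)\le s^t\le1/2$. Otherwise, draw $t$ independent indices with probabilities $\lambda_i/s$, and let $\mu$ be the total $\lambda$-mass of the distinct indices drawn. Then $\varphi(S)\le\mathbb E\,\Phi(\mu)$.

Call $i$ *heavy* if $\lambda_i\ge1/(4m)$. The other indices have total mass at most $1/4$. Call a draw *good* if the mass collected before it is at least $1/8$, or if it yields a new heavy index. Given the past, each draw is good with probability at least $(s-3/8)/s\ge1/4$. So the number $g\le t$ of good draws satisfies $\mathbb Eg\ge t/4$. Also $\mu\ge\min\{1/8,\ g/(4m)\}$. By (A.5),
$$1-\mathbb E\,\Phi(\mu)\ \ge\ \kappa_1\,\mathbb E\min\Bigl\{\frac18,\frac{t^2g}{4m}\Bigr\}\ \ge\ \kappa_1\,\frac{\mathbb Eg}{t}\,\min\Bigl\{\frac18,\frac{t^3}{4m}\Bigr\}.$$
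In both cases, $0\le\varphi(S)\le1-\kappa_2\min\{1,k^3/m\}$.

**Step 3: Compare the attacks.**

Take $M$ large, and apply Lemma A.3 with $y_q=0$ and a small tolerance. For every short suffix, $(ZZ^\top)_{[M]}$ has rank at most $m$ and trace at most $M\epsilon^2$. The long suffix $(\epsilon e_1,\dots,\epsilon e_M)$ gives $\epsilon^2I_M$. Step 2 yields the claimed inequality with $c=\kappa_2/2$, and continuity extends it to a neighborhood of the task. ∎

*Proof of Theorem 4(b).* By Lemma A.7, $\det(S/\epsilon^2)$ is realizable with one head, after adding a zero layer if $L$ is odd. It vanishes on all matrices of rank less than $r$, and equals $1$ at $\epsilon^2I_r$. Apply Lemma A.3 with $y_q=0$ and a tolerance $\gamma'$ satisfying $\gamma'<\gamma(1-\gamma')$. Then $\mathrm{err}(r-1,\rho)\le\gamma'$ and $\mathrm{err}(r,\epsilon)\ge1-\gamma'$. The strict inequality follows, and by continuity it holds on a neighborhood of the task. ∎
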